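\documentclass[3p,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MS}{\mathcal{MS}}
\newcommand{\cN}{\mathsf{N}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{remark}{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Finite Order Criteria for $\ell^p$ Norm Based Representations\\
of Max-Stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oesting characterized the max-stable processes with an $\ell^p$ norm based
representation, $1<p<\infty$, by quadratic inequalities for the stable tail
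dependence function which involve arbitrarily many test points and sites. We
study truncations of this criterion. On any countable index set, the
inequalities with product weights on grids with $k$ points per axis force the
stable tail dependence function to lie within a factor $1+O(k^{-2})$ of that of
a representable process, uniformly in the number of sites. Under this hypothesis
the order $k^{-2}$ is optimal. On a separable metric space without isolated
points, truncation loses nothing if the extremal coefficient of two merging
sites tends to $2^{1/p}$. In that case three test points imply an exact
representation, two suffice for stationary fields on $\RR^d$, and two points and
three sites suffice if the finite-dimensional distributions are continuous off
the diagonal. None of these numbers can be lowered.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Max-stable processes are the standard models for spatial maxima. A process
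$X=\{X(s),\,s\in S\}$ with unit Fr\'echet margins is simple max-stable if, for
every $n$, the pointwise maximum of $n$ independent copies has the law of $nX$.
For countable $S$, de Haan \cite{dehaan} proved that these are the processes
\begin{equation}\label{eq:dehaan}
 X(s)=\max_{i\in\NN}A_iV_i(s),\qquad s\in S,
\end{equation}
where the $A_i$ are the points of a Poisson process with intensity
$a^{-2}\rd a$ on $(0,\infty)$ and the $V_i$ are independent copies of a
non-negative spectral process $V$ with unit means. Extending the model of Reich
and Shaby \cite{RS}, Oesting \cite{oesting} introduced the $\ell^p$ norm based
representation
\begin{equation}\label{eq:rep}
 X(s)=\frac{U(s)}{\Gamma(1-1/p)}\Big[\sum_{i\in\NN}(A_iW_i(s))^p\Big]^{1/p},
 \qquad s\in S.
\end{equation}
Here the $W_i$ are independent copies of a non-negative process $W$ with unit
means, and $U$ is an independent noise of i.i.d.\ $p$-Fr\'echet variables. The
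finite-dimensional distributions of \eqref{eq:rep} are generalized logistic
mixtures \cite{FNR,FMN}. The main theorem of \cite{oesting} says that $X$ has
such a representation if and only if $f(x)=l(x^{1/p})$ is conditionally negative
definite, where $l$ is the stable tail dependence function. This is a family of
inequalities for $m$ test points at $n$ sites, and both $m$ and $n$ are
unbounded.
\medskip

Molchanov and Nagel \cite{MN} later described the same class through convex
bodies, called $D_p$-balls, and proved that the underlying integral transform is
injective. Multivariate monotonicity of finite order is treated by Ressel
\cite{ressel}, whose integral representations have truncated powers in place of
the exponential kernel behind \eqref{eq:rep}. Newman \cite{newman} recently
showed that an infinite exchangeable sequence is a mixture of i.i.d.\
exponential sequences as soon as three of its terms have the law of such a
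mixture. As far as we know, it has not been determined what a part of Oesting's
inequalities implies about the existence of \eqref{eq:rep}.
\medskip

We give two answers. The first holds in the full generality of \cite{oesting}.
If the inequalities hold for product weights on grids with $k\ge2$ points per
axis, then $l$ is within a factor $(1-\eps_k)^{\pm1}$ of the stable tail
dependence function of a process \eqref{eq:rep}, where
\begin{equation}\label{eq:epsk}
 \eps_k=\min\Big\{\frac1e,\ \frac{\pi^2}{3(k-1)^2}\Big\}
\end{equation}
depends neither on $p$ nor on the number of sites (Theorem \ref{thm:approx}).
Oesting's criterion is the limiting case $k\to\infty$. For each $p$, the order
$k^{-2}$ is optimal under this hypothesis (Theorem \ref{thm:lower}).

The second answer is exact. Let $S$ be a separable metric space without isolated
points, and assume that the extremal coefficient of two merging sites tends to
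$2^{1/p}$. This assumption is necessary for \eqref{eq:rep} to hold with an
$L^1$-continuous $W$, as in the Reich--Shaby model. Then the inequalities with
$m=3$ imply all the others. For stationary fields on $\RR^d$ it is enough to
take $m=2$, which just says that $f$ is concave. If the finite-dimensional
distributions are continuous off the diagonal, it is enough to take $m=2$ and
$n=3$ (Theorem \ref{thm:exact}).
\medskip

Section \ref{sec:cond} defines the truncated conditions. The approximation is
constructed in Section \ref{sec:approx}, and its rate is shown to be optimal in
Section \ref{sec:lower}. Section \ref{sec:exact} contains the exact criteria,
and Section \ref{sec:examples} shows by examples that they cannot be truncated
further.

\section{Truncations of the Criterion}\label{sec:cond}

Throughout, $X$ is simple max-stable, $p\in(1,\infty)$ and $\alpha=1/p$.
Operations on vectors are componentwise, and $e_s$ is the unit vector at $s$.
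For finitely supported $x\in[0,\infty)^S$, put
$$ l(x)=-\log\PP(x_sX(s)\le1,\ s\in S),\qquad f(x)=l(x^\alpha).$$
The restriction of $f$ to pairwise distinct sites $s_1,\dots,s_n$ is denoted by
$f_{s_1,\dots,s_n}$, and $\theta(s,t)=f_{s,t}(1,1)$ is the extremal coefficient.
With $Y=X^{-p}$, we have on every countable subset of $S$
\begin{equation}\label{eq:f}
 f(x)=\EE\max_s x_s^\alpha V(s),\qquad e^{-f(x)}=\PP(Y(s)>x_s\text{ for all }s).
\end{equation}
So $f$ is non-decreasing and homogeneous of degree $\alpha$, $f(e_s)=1$, and
\begin{equation}\label{eq:holder}
 |f(x)-f(y)|\le\sum\nolimits_s|x_s^\alpha-y_s^\alpha|.
\end{equation}
We write $X\in\MS_p$ if $X$ has the finite-dimensional distributions of a
process \eqref{eq:rep}. By \cite[Section 2]{oesting}, this means that
\begin{equation}\label{eq:lW}
 l(x)=\EE\big\|(x_sW(s))_{s\in S}\big\|_p\quad\text{for all finitely supported }x.
\end{equation}
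For a signed measure $a$ on $[0,\infty)^n$ with finite support and total mass
zero, consider the inequality
\begin{equation}\label{eq:cnd}
 Q(a):=\iint f_{s_1,\dots,s_n}(x+y)\,a(\rd x)\,a(\rd y)\le0.
\end{equation}
The function $f$ is conditionally negative definite if \eqref{eq:cnd} holds for
all $n$, all sites and all such $a$. We use the following result as a tool.

\begin{theorem}[Oesting \cite{oesting}]\label{thm:oesting}
For countable $S$, we have $X\in\MS_p$ if and only if $f$ is conditionally
negative definite.
\end{theorem}

The truncated conditions are as follows.
\begin{description}
\item[$\cP(k)$:] \eqref{eq:cnd} holds for all sites and all products
 $a=a_1\otimes\dots\otimes a_n$ of total mass zero in which each factor has at
 most $k$ atoms.
\item[$\cN(m,n)$:] \eqref{eq:cnd} holds for any $n$ or fewer sites whenever $a$
 has at most $m$ atoms.
\item[$\cN(m)$:] $\cN(m,n)$ holds for all $n$.
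\end{description}

Condition $\cN(2,n)$ reads $f(2x)+f(2y)\le2f(x+y)$, so it says that all
functions $f_{s_1,\dots,s_n}$ are concave. A concave $f$ is at least $1$ on the
unit simplex, that is,
\begin{equation}\label{eq:low}
 f(x)\ge\Big(\sum\nolimits_s x_s\Big)^\alpha .
\end{equation}
This includes the bound $\theta(s,t)\ge2^\alpha$ of \cite{RS,oesting}. For
concave $f$, put
$$ d(x,y)=\big[2f(x+y)-f(2x)-f(2y)\big]^{1/2}.$$
Then $Q(a)=\frac12\iint d(x,y)^2\,a(\rd x)\,a(\rd y)$. By Schoenberg's criterion
\cite{schoenberg}, $\cN(3)$ says that any three points embed isometrically in
the Euclidean plane, that is, that $d$ satisfies the triangle inequality.

\section{Approximate Representations on Countable Index Sets}\label{sec:approx}

We multiply the spectral process by i.i.d.\ variables which are close to $1$ and
whose law is built from a square. Smoothing with squared polynomial kernels goes
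back to Jackson, and it yields quadratic rates for sum-of-squares hierarchies on
the sphere and the cube \cite{FF,LS}. Here we need a kernel adapted to the
Laplace transform, and an error bound which does not grow with the dimension.

\begin{lemma}\label{lem:smooth}
Assume $\cP(k)$. Let $q$ be a real polynomial of degree less than $k$ such that
$q(0)=0$ and $q(u)^2e^{-u}/u$ is a probability density on $(0,\infty)$. If
$R=(R_s)_{s\in S}$ has independent components with this density, then
$F(x)=\EE f(x/R)$ is conditionally negative definite.
\end{lemma}
\begin{proof}
Fix $n$ sites. For $h>0$, write
$$\phi(u)=q\big((1-e^{-hu})/h\big)\,e^{-u/2}=\int e^{-bu}\,a(\rd b).$$
The signed measure $a$ has at most $k$ atoms, all in $(0,\infty)$, and total
mass $\phi(0)=0$. Put
$$F_h(x)=\int_{(0,\infty)^n}f(x/u)\prod_{i=1}^n\phi(u_i)^2\,\frac{\rd u_i}{u_i}.$$
We have $\phi(u)^2\le Cu^2(1+u)^{2k}e^{-u}$ uniformly in $h$. By
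\eqref{eq:holder} and dominated convergence, $F_h$ is continuous on
$[0,\infty)^n$ and $F_h\to F$ as $h\to0$. It therefore suffices to treat $F_h$.

For $x\in(0,\infty)^n$, substitute $y_i=x_i/u_i$. Note that
$\phi(u)^2=\int e^{-cu}\kappa(\rd c)$ with $\kappa=a*a$. In one variable, if
$|g(y)|\le C(1+y^\alpha)$ and $r\ge1$, then
\begin{align*}
 (-\partial_x)^r\int_0^\infty g(y)\,\phi(x/y)^2\,\frac{\rd y}y
 &=\int\!\int_0^\infty g(y)\,(c/y)^re^{-cx/y}\,\frac{\rd y}y\,\kappa(\rd c)\\
 &=\int_0^\infty t^{r-1}e^{-xt}\int g(c/t)\,\kappa(\rd c)\,\rd t .
\end{align*}
These integrals converge absolutely, locally uniformly in $x>0$, because
$\alpha<1$. Let $\beta\ne0$ be a multi-index with support $I$. Applying the
identity in each coordinate of $I$ gives
$$(-1)^{|\beta|}\partial^\beta F_h(x)=\int Q(a_1\otimes\dots\otimes a_n)
 \prod_{i\in I}t_i^{\beta_i-1}e^{-x_it_i}\,\rd t_i
 \prod_{i\notin I}\phi(x_i/y_i)^2\,\frac{\rd y_i}{y_i},$$
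where $a_i$ is the image of $a$ under $b\mapsto b/t_i$ for $i\in I$, and
$a_i=\delta_{y_i/2}$ for $i\notin I$. By $\cP(k)$, this is non-positive.

Writing $\Delta_vg=g(\cdot+v)-g$, we conclude that
$(-1)^r\Delta_{v_1}\cdots\Delta_{v_r}F_h\le0$ for all $r\ge1$ and
$v_1,\dots,v_r\in[0,\infty)^n$. This holds on the open orthant and, by
continuity, on the closed one. Functions with this property are called
completely alternating, and they are conditionally negative definite
\cite[Section 4.6]{BCR}.
\end{proof}

\begin{lemma}\label{lem:kernel}
For $k\ge3$, there are a polynomial $q$ as in Lemma \ref{lem:smooth} and a
number $\lambda>0$ such that $Z_s=\lambda/R_s$ satisfies
$$\EE Z_s^2=\EE Z_s\le1,\qquad
 \EE(Z_s-1)^2\le\frac23\Big(1-\cos\frac\pi{k-1}\Big)\le\frac{\pi^2}{3(k-1)^2}.$$
\end{lemma}
\begin{proof}
Let $L_1,L_2,\dots$ be the orthonormal Laguerre polynomials for
$w(\rd u)=ue^{-u}\rd u$, with $\deg L_i=i-1$ and positive leading coefficients.
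They satisfy
$$uL_i=b_iL_{i+1}+2iL_i+b_{i-1}L_{i-1},\qquad b_i=\sqrt{i(i+1)}.$$
Let $y_i=\sin(\pi i/(k-1))$ for $1\le i\le k-2$ and $y_i=0$ otherwise, and put
$$K(u,v)=\sum_{i\ge1}\frac{y_i}{i}\,L_i(u)L_i(v).$$
The recurrence and orthonormality give, in $L^2(w\otimes w)$,
\begin{align*}
 \|uK\|^2&=\sum_{i\ge1}\frac{y_i^2}{i^2}\,(b_i^2+4i^2+b_{i-1}^2)=6\sum_i y_i^2,\\
 \|(u-v)K\|^2&=2\sum_{i\ge1}b_i^2\Big(\frac{y_i}i-\frac{y_{i+1}}{i+1}\Big)^2
 =4\sum_i(y_i^2-y_iy_{i+1})=4\Big(1-\cos\frac\pi{k-1}\Big)\sum_iy_i^2 .
\end{align*}
Hence there is some $v>0$ with
$$\int(u-v)^2K(u,v)^2\,w(\rd u)\le
 \frac23\Big(1-\cos\frac\pi{k-1}\Big)\int u^2K(u,v)^2\,w(\rd u).$$
The polynomial $K(\cdot,v)$ has degree at most $k-3$, and it is non-zero since
$y_1L_1\ne0$. Let $q$ be the normalized multiple of $u^2K(u,v)$. The law of
$R_s$ is then proportional to $u^2K(u,v)^2w(\rd u)$, so the last display is the
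required bound for $\EE(v/R_s-1)^2$. Finally, let $\lambda$ minimize
$\EE(\lambda/R_s-1)^2$. The first order condition is $\EE Z_s^2=\EE Z_s$, and it
implies $\EE Z_s\le1$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $S$ be countable, $k\ge2$, and let $\eps_k$ be given by \eqref{eq:epsk}. If
$X$ satisfies $\cP(k)$, then there is a process $\tilde X\in\MS_p$ on $S$ whose
stable tail dependence function $\tilde l$ satisfies
\begin{equation}\label{eq:approx}
 (1-\eps_k)\,l(x)\le\tilde l(x)\le(1-\eps_k)^{-1}\,l(x)
\end{equation}
for all finitely supported $x$. It is obtained by replacing $V(s)$ in
\eqref{eq:dehaan} with $\xi_sV(s)$, where the $\xi_s$ are i.i.d., independent of
$V$, and have a law which depends only on $k$ and $p$.
\end{theorem}
\begin{proof}
If $\eps_k=1/e$, take $q(u)=u$ and $Z_s=1/R_s$. Otherwise $k\ge4$, and we take
$q$ and $Z_s$ from Lemma \ref{lem:kernel}. In both cases $\EE Z_s\le1$.

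Fix a site $s$, a vector $y$ with $y_s=0$ and a number $c\ge0$, and let
$g(z)=f(y+zce_s)-f(y)$. We claim that
\begin{equation}\label{eq:onesite}
 (1-\eps_k)\,g(1)\le\EE g(Z_s)\le g(1).
\end{equation}
We apply $\cP(k)$ with point masses in all coordinates other than $s$. Using two
atoms at $s$ shows that $g$ is concave. Since $g$ is also non-decreasing,
Jensen's inequality gives the upper bound. If $\eps_k=1/e$, the lower bound
follows from $g(z)\ge\min\{1,z\}g(1)$ and $\EE\min\{1,Z_s\}=1-1/e$.

In the other case, three equally spaced atoms with weights $1,-2,1$ give
$\Delta_h^4g\le0$ for all $h>0$. By \eqref{eq:holder}, $\Delta_hg(z)\to0$ as
$z\to\infty$. Therefore
$$\Delta_h^3g(z)\ge\lim_{j\to\infty}\Delta_h^3g(z+jh)=0 .$$
A continuous function with non-negative third differences on an open interval
has a convex derivative there \cite{BW}. Consequently,
$$\frac{g(z)-g(1)-g'(1)(z-1)}{(z-1)^2}
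 =\int_0^1\frac{g'(1+t(z-1))-g'(1)}{z-1}\,\rd t$$
is non-decreasing in $z\ne1$. Its value at $z=0$ is $g'(1)-g(1)$, so
$$g(z)\ge g(1)\big(1-(z-1)^2\big)+g'(1)(z^2-z),\qquad z\ge0 .$$
Taking expectations and using Lemma \ref{lem:kernel} proves \eqref{eq:onesite}.

Now let $B_s$ be independent Bernoulli variables with mean $1-\eps_k$. As
$g(0)=0$, \eqref{eq:onesite} says that $\EE g(B_s)\le\EE g(Z_s)\le g(1)$. We
apply this to one coordinate after another, conditionally on the remaining ones,
and obtain $\EE f(xB)\le\EE f(xZ)\le f(x)$. Given $V$, a site which maximizes
$x_s^\alpha V(s)$ has $B_s=1$ with probability $1-\eps_k$. Hence \eqref{eq:f}
yields
$$(1-\eps_k)f(x)\le\EE f(xB)\le\EE f(xZ)\le f(x).$$
For $x=e_s$, this shows that $\gamma=\EE Z_s^\alpha$ lies in $[1-\eps_k,1]$. Put
$\xi_s=Z_s^\alpha/\gamma$. The simple max-stable process $\tilde X$ with
spectral process $\xi V$ has $\tilde l(x^\alpha)=\EE f(xZ)/\gamma$, which gives
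\eqref{eq:approx}. By Lemma \ref{lem:smooth} and Theorem \ref{thm:oesting},
$\tilde X\in\MS_p$.
\end{proof}

\begin{remark}
Since $|e^{-a}-e^{-b}|\le e^{-1}|\log(a/b)|$ for $a,b>0$, all
finite-dimensional distribution functions of $X$ and $\tilde X$ differ by at
most $\eps_k$. If $\cP(k)$ holds for every $k$, then $f$ is a pointwise limit of
conditionally negative definite functions, so $X\in\MS_p$. In this sense
Theorem \ref{thm:oesting} is the case $k=\infty$ of Theorem \ref{thm:approx}.
\end{remark}

\section{Optimality of the Rate}\label{sec:lower}

Fix $k\ge2$, and define
$$h=\frac1{2k},\qquad D=\{\pm\tfrac12,\pm1,\pm2,\dots,\pm(k-1)\},\qquad
 M=3\sum_{t\in D}t^{-4}\,\delta_{1+ht}.$$
The measure $M$ is supported in $[1/2,3/2]$. For an absolute constant $C$,
\begin{equation}\label{eq:M}
 M(\RR)\le C,\qquad\int(u-1)^2\,M(\rd u)\le Ch^2 .
\end{equation}
We need a localized Bernstein inequality for exponential sums. The idea of
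passing to the odd part and comparing it with polynomials is taken from Borwein
and Erd\'elyi \cite{BE}.

\begin{lemma}\label{lem:bernstein}
Let $\phi$ be a real linear combination of at most $k$ functions
$e^{\lambda u}$ with $\lambda\in\RR$, or let $\phi(u)=\sqrt u\,e^{-ru/2}$ with
$r\ge0$. Then $h^2\phi'(1)^2\le\int\phi^2\,\rd M$.
\end{lemma}
\begin{proof}
In the second case,
$$h^2\phi'(1)^2=\tfrac14h^2(1-r)^2e^{-r}\le\tfrac14(1+h^2r^2)e^{-r}
 \le\tfrac12e^{hr-r}\le\phi(1-h)^2,$$
and $M$ has mass $3$ at $1-h$.

In the first case, let $\sigma(w)=\sinh(\sqrt w)/\sqrt w=\sum_{r\ge0}\sigma_rw^r$
and note that all $\sigma_r$ are positive. We can write
$$\frac{\phi(1+ht)-\phi(1-ht)}{2t}=\Psi(t^2),\qquad
 \Psi(w)=\sum_{j=1}^kc_j\,\sigma(\mu_jw),$$
with distinct $\mu_j>0$, where some $c_j$ may vanish. Then $\Psi(0)=h\phi'(1)$.
By the Cauchy--Binet formula,
$$\det[\sigma(\mu_jw_i)]_{i,j=1}^k=\sum_{r_1<\dots<r_k}
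 \sigma_{r_1}\cdots\sigma_{r_k}\det[\mu_j^{r_i}]\det[w_j^{r_i}]
 =G(w)\prod_{i<j}(\mu_j-\mu_i)(w_j-w_i).$$
Each determinant in the sum is a Vandermonde determinant times a Schur
polynomial, and Schur polynomials have non-negative coefficients. Hence $G$ is
positive and non-decreasing in each variable on $[0,\infty)^k$. For distinct
$w_1,\dots,w_k>0$, Cramer's rule now gives
$$\Psi(0)=\sum_{i=1}^k\Psi(w_i)\,\frac{G(w^{(i)})}{G(w)}
 \prod_{j\ne i}\frac{w_j}{w_j-w_i},$$
where $w^{(i)}$ is $w$ with $w_i$ replaced by $0$. The quotients
$G(w^{(i)})/G(w)$ lie in $(0,1]$.

Take as nodes $w_i$ the $k$ numbers $t^2$ with $0<t\in D$. For $t=1/2$, the
product equals $\prod_{j=1}^{k-1}(1-1/(4j^2))^{-1}\le\pi/2$. For integer $t$,
its modulus is
$$\frac1{4t^2-1}\cdot\frac{2\,((k-1)!)^2}{(k-1-t)!\,(k-1+t)!}\le\frac2{4t^2-1}.$$
Both bounds are at most $t^{-2}$. Thus
$h|\phi'(1)|\le\sum_{t\in D}|\phi(1+ht)|/(2|t|^3)$. As
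$\sum_{t\in D}(2t)^{-2}<3$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $p\in(1,\infty)$ there is $c_p>0$ with the following property. For
every $k\ge2$, some bivariate simple max-stable vector satisfies $\cP(k)$ and has
$l(1,1)\le2^{1/p}-c_pk^{-2}$. Consequently, every bivariate $\tilde X\in\MS_p$
has $\tilde l(1,1)\ge(1+c_pk^{-2}/2)\,l(1,1)$.
\end{theorem}
\begin{proof}
For $\eta>0$ and smooth functions $\psi(u,v)$ on $[1/2,3/2]^2$, let
$$\Lambda[\psi]=\psi(1,1)+\frac{\eta h^2}2\,\partial_u\partial_v\psi(1,1)
 +\eta^2\iint\psi\,\rd M\,\rd M .$$
If $\phi_1$ and $\phi_2$ are as in Lemma \ref{lem:bernstein}, then
\begin{equation}\label{eq:pos}
 \Lambda[\phi_1(u)^2\phi_2(v)^2]\ge
 \big(\phi_1(1)\phi_2(1)+\eta h^2\phi_1'(1)\phi_2'(1)\big)^2\ge0 .
\end{equation}
By \eqref{eq:M}, $\Lambda[u^\alpha]=\Lambda[v^\alpha]\in[1,2]$ for small $\eta$,
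uniformly in $k$. Define a continuous function on $[0,\infty)^2$ by
$$f(x,y)=\frac{\Lambda[(ux+vy)^\alpha]}{\Lambda[u^\alpha]}
 =c\int_0^\infty\Lambda\big[1-e^{-r(ux+vy)}\big]\,r^{-1-\alpha}\,\rd r,$$
where $c>0$ is a constant. Differentiating under the integral and using
\eqref{eq:pos}, we find $f_x\ge0$, $f_y\ge0$ and $f_{xy}\le0$ on $(0,\infty)^2$.

The function $l(x,y)=f(x^p,y^p)$ is therefore non-decreasing and homogeneous of
degree one, with $l(1,0)=l(0,1)=1$. Euler's identity gives
$xl_{xx}=-yl_{xy}\ge0$, so $l$ is convex by homogeneity. It follows that
$\max\{x,y\}\le l(x,y)\le x+y$. In dimension two, these properties characterize
stable tail dependence functions \cite[Chapter 8]{BGST}.

Let $a=a_1\otimes a_2$ be as in $\cP(k)$, and put
$\phi_{i,r}(u)=\int e^{-rbu}a_i(\rd b)$. By \eqref{eq:pos},
$$Q(a)=-c\int_0^\infty\Lambda[\phi_{1,r}(u)^2\phi_{2,r}(v)^2]\,
 r^{-1-\alpha}\,\rd r\le0,$$
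so $\cP(k)$ holds.

Finally, $l(1,1)-2^\alpha=\Lambda[\psi]/\Lambda[u^\alpha]$ for
$\psi(u,v)=(u+v)^\alpha-2^{\alpha-1}(u^\alpha+v^\alpha)$. This function and its
gradient vanish on the diagonal, so $|\psi|\le C'(u-v)^2$ on $[1/2,3/2]^2$. By
\eqref{eq:M},
$$\Lambda[\psi]\le h^2\big(-2^{\alpha-3}\alpha(1-\alpha)\,\eta+C''\eta^2\big),$$
with $C''$ independent of $k$. A small $\eta$ depending only on $p$ gives the
first assertion. The second follows because $\tilde l(1,1)\ge2^\alpha$ by
\eqref{eq:low}, while $l(1,1)\le2$.
\end{proof}

Theorem \ref{thm:lower} concerns product weights. We do not determine the best
rate when \eqref{eq:cnd} is assumed for all weights on the same grids.

\section{Exact Representations on Spaces Without Isolated Points}\label{sec:exact}

From now on, $S$ is a separable metric space without isolated points. It may be
countable, like $\QQ^d$, or uncountable. We say that $X$ has a
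\emph{$p$-nugget} if
$$\lim_{t\to s,\ t\ne s}\theta(s,t)=2^{1/p}\qquad\text{for all }s\in S.$$
It is \emph{continuous off the diagonal} if, for all $n$ and $x$, the value
$f_{s_1,\dots,s_n}(x)$ is continuous in each site separately on the set of
pairwise distinct sites. It is \emph{locally logistic} if, for all $s\in S$ and
$x\in[0,\infty)^3$,
$$f_{t_1,t_2,t_3}(x)\to(x_1+x_2+x_3)^\alpha$$
as pairwise distinct sites $t_1,t_2,t_3$ tend to $s$. One of these sites may
equal $s$, so a locally logistic process has a $p$-nugget. Concavity gives a
converse.

\begin{lemma}\label{lem:local}
If $X$ has a $p$-nugget and satisfies $\cN(2,3)$, then it is locally logistic.
\end{lemma}
\begin{proof}
By \eqref{eq:holder}, every sequence of functions $f_{t_1,t_2,t_3}$ has a
pointwise convergent subsequence. Any limit $F$ is concave and homogeneous of
degree $\alpha$, with $F(e_i)=1$. By \eqref{eq:f} and the inequality
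$\max\{a,b,c\}+a\le\max\{a,b\}+\max\{a,c\}$, it also satisfies
\begin{equation}\label{eq:submod}
 F(x)\le F(x_1,x_2,0)+F(x_1,0,x_3)-x_1^\alpha .
\end{equation}

We claim that $F(1,1,0)=F(1,0,1)=2^\alpha$ implies $F(x)=(x_1+x_2+x_3)^\alpha$.
On each of the segments $[e_1,e_2]$ and $[e_1,e_3]$, the concave function $F$
then equals $1$ at both ends and at the midpoint, hence everywhere. For $y$ in
the unit simplex and $\eps\in(0,1)$, concavity and \eqref{eq:submod} give
\begin{align*}
 1+\eps(F(y)-1)&\le F((1-\eps)e_1+\eps y)\\
 &\le(1-\eps y_3)^\alpha+(1-\eps y_2)^\alpha-(1-\eps y_2-\eps y_3)^\alpha
 =1+O(\eps^2).
\end{align*}
Thus $F(y)\le1$. Concavity also gives $F(y)\ge1$, and the claim follows.

Applied to limits of $f_{s,t,t'}$, the claim shows that
$\theta(t,t')\to2^\alpha$ whenever distinct sites $t,t'$ tend to $s$. It can
therefore be applied to every limit of $f_{t_1,t_2,t_3}$ as $t_1,t_2,t_3\to s$.
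\end{proof}

The core of the next lemma is Newman's theorem that three coordinates determine
a mixture of i.i.d.\ exponential sequences
\cite[Theorem 1.7 and Corollary 1.15]{newman}. We include a proof in the form we
need. It uses the same isometry as \cite{newman}, together with Phragm\'en's
classical approximation of an indicator function.

\begin{lemma}\label{lem:weak}
Let $X$ be locally logistic, and let $t_j\to s$ be pairwise distinct. Then there
is a random variable $T\in(0,\infty)$ such that, along a subsequence,
$\one\{Y(t_j)>u\}\to e^{-uT}$ weakly in $L^2(\PP)$ for every $u\ge0$.
\end{lemma}
\begin{proof}
All $Y(t_j)$ have the same continuous law, so the bounded maps
$u\mapsto\one\{Y(t_j)>u\}\in L^2(\PP)$ are equicontinuous. A diagonal argument
gives a subsequence with weak limits $g(u)\in[0,1]$ for all $u\ge0$, and
$g(0)=1$. Passing to the limit in one index at a time in \eqref{eq:f}, we get
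$$\EE[g(u)g(v)g(w)]=e^{-(u+v+w)^\alpha}=\int e^{-(u+v+w)r}\,\nu(\rd r),$$
where $\nu$ is the positive $\alpha$-stable law, which has no atoms. The
functions $r\mapsto e^{-ur}$ span a dense subspace of $L^2(\nu)$. Taking $w=0$
shows that mapping them to $g(u)$ defines a linear isometry
$J:L^2(\nu)\to L^2(\PP)$ with $J1=1$. By density,
\begin{equation}\label{eq:three}
 \EE[g(w)(J\phi)^2]=\int e^{-wr}\phi(r)^2\,\nu(\rd r),\qquad\phi\in L^2(\nu).
\end{equation}

Let $T=\liminf_{j\to\infty}(-j^{-1}\log g(j))\in[0,\infty]$, where $j$ runs
through $\NN$, and fix $b>0$. For $\phi=\one_{(b,\infty)}$ and $b'<b$,
\eqref{eq:three} shows that $\sum_je^{b'j}g(j)(J\phi)^2$ has finite expectation.
Hence $J\one_{(b,\infty)}=0$ a.s.\ on $\{T<b\}$.

Next, for $N\in\NN$, the series
$$\phi_N(r)=1-\exp(-e^{N(b-r)})=\sum_{i\ge1}\frac{(-1)^{i-1}}{i!}\,e^{iNb}e^{-iNr}$$
converges uniformly in $r\ge0$. Applying $J$ termwise gives
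$|J\phi_N|\le e\sup_{j\ge N}e^{jb}g(j)$, which tends to $0$ on $\{T>b\}$. As
$\phi_N\to\one_{(0,b)}$ in $L^2(\nu)$, we obtain $J\one_{(0,b)}=0$, that is,
$J\one_{(b,\infty)}=1$, a.s.\ on $\{T>b\}$.

Thus $J\one_{(b,\infty)}=\one\{T>b\}$ for all but countably many $b$. Since $J$
is an isometry, $T$ has law $\nu$. The isometries $J$ and $\phi\mapsto\phi(T)$
agree on a set with dense span, so they coincide, and $g(u)=e^{-uT}$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $X$ be a simple max-stable process on a separable metric space $S$ without
isolated points, and let $p\in(1,\infty)$. The following are equivalent:
\begin{itemize}
\item[(i)] $X$ has a representation \eqref{eq:rep} in which $s\mapsto W(s)$ is
 continuous in $L^1$.
\item[(ii)] $X$ has a $p$-nugget and satisfies $\cN(3)$.
\item[(iii)] $X$ has a $p$-nugget, is continuous off the diagonal and satisfies
 $\cN(2,3)$.
\item[(iv)] $X$ is continuous off the diagonal and locally logistic.
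\end{itemize}
If $S$ is $\RR^d$ or a dense subgroup of $\RR^d$, and $X$ is stationary, they
are also equivalent to:
\begin{itemize}
\item[(v)] $X$ has a $p$-nugget and satisfies $\cN(2)$, that is, $f$ is concave.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with two observations. First, the function
$\chi(a,b)=\|(a,b)\|_p-2^{\alpha-1}(a+b)$ on $[0,\infty)^2$ is continuous and
homogeneous, satisfies $0\le\chi(a,b)\le|a-b|$, and vanishes only for $a=b$. By
compactness of the unit simplex, for each $\eps>0$ there is $C_\eps$ with
$|a-b|\le\eps(a+b)+C_\eps\chi(a,b)$. So if \eqref{eq:lW} holds at two sites
$s\ne t$, then
\begin{equation}\label{eq:L1}
 0\le\theta(s,t)-2^\alpha\le\EE|W(s)-W(t)|\le2\eps+C_\eps(\theta(s,t)-2^\alpha).
\end{equation}
Second, if $\exp(-f_{s_1,\dots,s_n})$ is the Laplace transform of a non-negative
random vector, then $f_{s_1,\dots,s_n}$ is conditionally negative definite.
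Indeed, Laplace transforms are positive definite, and homogeneity gives
$f(x)=\lim_{c\downarrow0}(1-e^{-f(c^px)})/c$.
\medskip

(i)$\Rightarrow$(ii). Use \eqref{eq:L1}, and apply Theorem \ref{thm:oesting} to
finite subsets of $S$.
\medskip

(ii)$\Rightarrow$(iii). Only the continuity needs a proof. For $u\ge0$ and
$t\ne s$, we have $d(ue_s,ue_t)^2=2u^\alpha(\theta(s,t)-2^\alpha)$, which tends
to $0$ as $t\to s$. By the triangle inequality, $d(y,ue_t)\to d(y,ue_s)$ for
every $y$. Hence
$$2\big(f(y+ue_t)-f(y+ue_s)\big)=d(y,ue_t)^2-d(y,ue_s)^2\to0 .$$

(iii)$\Rightarrow$(iv). This is Lemma \ref{lem:local}.
\medskip

(iv)$\Rightarrow$(i). Given distinct $s_1,\dots,s_n$, choose sequences of
distinct sites $t_{i,j}\to s_i$ inside disjoint balls around the $s_i$. Pass to
the subsequences of Lemma \ref{lem:weak}, with limit variables
$T=(T_1,\dots,T_n)$. Taking one limit at a time, we obtain
$$\EE e^{-\langle x,T\rangle}=\lim_{j_1\to\infty}\cdots\lim_{j_n\to\infty}
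 \PP\big(Y(t_{i,j_i})>x_i,\ i=1,\dots,n\big)=\exp(-f_{s_1,\dots,s_n}(x)).$$
The first equality is due to weak convergence, and the second to continuity off
the diagonal. So $f$ is conditionally negative definite.

Theorem \ref{thm:oesting} now provides a process $W$ satisfying \eqref{eq:lW} on
a countable dense set $S_0\subset S$. The function $\rho(s,t)=d(e_s,e_t)$ is a
pseudometric on $S$, and $\rho(s,t)\to0$ as $t\to s$ because $X$ has a
$p$-nugget. In particular, $S_0$ is dense for $\rho$. By \eqref{eq:L1}, the map
$W:S_0\to L^1$ is uniformly continuous for $\rho$. It therefore extends to a map
$S\to L^1$ which is continuous for $\rho$, and hence for the given metric. Its
values are non-negative with mean $1$. Both sides of \eqref{eq:lW} are
continuous in each site off the diagonal, so \eqref{eq:lW} holds on $S$.
\medskip

As (ii) implies (v), it remains to prove (v)$\Rightarrow$(ii) for stationary
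$X$. By Lemma \ref{lem:local}, $X$ is locally logistic. Fix distinct
$s_1,\dots,s_n$, and choose $h_j\to0$ in $S$ such that all sites $s_i+h_j$ are
distinct. By Lemma \ref{lem:weak} and the diagonal argument in its proof, we may
assume that
$$\one\{Y(s_i+h_j)>y_i,\ i=1,\dots,n\}\to g(y)\quad\text{weakly in }L^2(\PP)$$
for all $y\in[0,\infty)^n$, where $g(ue_i)=e^{-uT_i}$. Stationarity gives
$\EE g(y)=\exp(-f_{s_1,\dots,s_n}(y))$. Weak limits preserve inequalities, so
$0\le g(y)\le1$ and
\begin{equation}\label{eq:union}
 g(y)\ge1-\sum\nolimits_i(1-e^{-y_iT_i})\ge1-\langle y,T\rangle .
\end{equation}
The function
$$H(y,z):=-\log\EE\big[g(y)e^{-\langle z,T\rangle}\big]
 =\lim_{j_0\to\infty}\cdots\lim_{j_n\to\infty}
 f\Big(\sum_{i=1}^ny_ie_{s_i+h_{j_0}}+\sum_{i=1}^nz_ie_{s_i+h_{j_i}}\Big)$$
is finite and concave on $[0,\infty)^{2n}$, by \eqref{eq:holder} and $\cN(2)$.

For $x\in(0,\infty)^n$, consider the concave function $\psi(y)=H(y,x-y)$ on the
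simplex with vertices $0,x_1e_1,\dots,x_ne_n$. As $g(ue_i)=e^{-uT_i}$, it takes
the same value at all vertices, so $\psi\ge\psi(0)$. On the other hand,
\eqref{eq:union} and the inequality $\max\{1-w,0\}e^w\ge1-w^2$ for $w\ge0$ give
$$e^{-\psi(\eps y)}\ge e^{-\psi(0)}
 -\eps^2\,\EE\big[\langle y,T\rangle^2e^{-\langle x,T\rangle}\big],
 \qquad0<\eps<1,$$
and the last expectation is finite. Together with concavity, this yields
$$\eps(\psi(y)-\psi(0))\le\psi(\eps y)-\psi(0)\le O(\eps^2).$$
Hence $\psi$ is constant on the simplex.

Now fix $y\in[0,\infty)^n$. If $z_i>ny_i$ for all $i$, then $y$ lies in the
simplex belonging to $x=y+z$, and so
$$\EE\big[(g(y)-e^{-\langle y,T\rangle})\,e^{-\langle z,T\rangle}\big]=0 .$$
The left-hand side is real analytic in $z\in(0,\infty)^n$ and vanishes on an
open set, so it vanishes identically. Letting $z\to0$ gives
$\exp(-f_{s_1,\dots,s_n}(y))=\EE e^{-\langle y,T\rangle}$. Thus $f$ is
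conditionally negative definite, and (ii) holds.
\end{proof}

\begin{remark}
Condition (iv) contains no inequality. The passage from continuity to
conditional independence in its proof is related to the de Finetti theorem for
locally exchangeable processes of Campbell et al.\ \cite{campbell}, which
assumes bounds in total variation.
\end{remark}

\begin{remark}
Let $X$ be stationary on $\QQ^d$ with $\theta(0,t)\to\theta_0\in(1,2)$ as
$t\to0$, and put $p_0=1/\log_2\theta_0$. The smallest exponent $p_{\min}(X)$
with $X\in\MS_{p_{\min}(X)}$, introduced in \cite{oesting}, is at least $p_0$ by
\eqref{eq:low}. By (v), it equals $p_0$ if and only if $x\mapsto l(x^{1/p_0})$
is concave.
\end{remark}

\section{Optimality of the Exact Criteria}\label{sec:examples}

Part 1 below shows that two test points are not enough in (ii). Part 2 shows
that two sites are not enough in (iii), and that concavity cannot be omitted
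from (iii) or (v). Part 3 shows that the number of sites in (ii) cannot be
bounded. Part 4 shows that no number of test points suffices without the
$p$-nugget. Note that exchangeable processes on $\RR$ are stationary and
continuous off the diagonal.

\begin{proposition}
Let $p\in(1,\infty)$. In each of the following cases, there is a simple
max-stable process $X\notin\MS_p$ with the stated properties.
\begin{enumerate}
\item $S=[0,1]\cup[2,3]$, and $X$ has a $p$-nugget and satisfies $\cN(2)$.
\item $S=\RR$, and $X$ is exchangeable, has a $p$-nugget and satisfies
 $\cN(m,2)$ for all $m$.
\item $S=\RR$, $n\ge2$ is given, and $X$ has a $p$-nugget and satisfies
 $\cN(m,n)$ for all $m$.
\item $S=\RR$, $m\ge2$ is given, and $X$ is exchangeable and satisfies $\cN(m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If positive variables $\zeta_s$ with $\EE\zeta_s^{-\alpha}<\infty$ have the
joint survival function $\bar F$, then
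\begin{equation}\label{eq:zeta}
 \EE\max_s(x_s/\zeta_s)^\alpha
 =\int_0^\infty(1-\bar F(rx))\,\alpha r^{-1-\alpha}\,\rd r .
\end{equation}
For independent standard exponential variables, this equals
$\Gamma(1-\alpha)(\sum_sx_s)^\alpha$. Any positive linear combination of
functions of the form $\EE\max_sx_s^\alpha V(s)$ is again of this form, and it
defines a simple max-stable process if it equals $1$ at every $e_s$.
\medskip

1. Write $a=x_0$, $b=\sum_{s\in(0,1]}x_s$ and $c=\sum_{s\in[2,3]}x_s$, and let
$$f(x)=(a+b+c)^\alpha+\tfrac12\big[(2a+b)^\alpha+c^\alpha-(2a+b+c)^\alpha\big].$$
The function $2(a+b+c)^\alpha-(2a+b+c)^\alpha$ is a multiple of \eqref{eq:zeta}
for independent $\zeta_s$, where $\zeta_0$ has the survival function
$2e^{-u}-e^{-2u}$ and all others are standard exponential. The terms
$(2a+b)^\alpha$ and $c^\alpha$ are weighted logistic, and $f(e_s)=1$. So $f$
defines a simple max-stable process. On each of the two intervals,
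$f(x)=(\sum_sx_s)^\alpha$, which gives the $p$-nugget.

The function $(w,c)\mapsto w^\alpha+c^\alpha-(w+c)^\alpha$ has a negative
semi-definite Hessian, because for all real $y,z$
$$(y+z)^2\le(w^{\alpha-2}y^2+c^{\alpha-2}z^2)(w^{2-\alpha}+c^{2-\alpha})
 \le(w^{\alpha-2}y^2+c^{\alpha-2}z^2)(w+c)^{2-\alpha}.$$
Hence $f$ is concave. If $X$ were in $\MS_p$, it would satisfy (ii) and so be
continuous off the diagonal. However,
$\theta(0,2)-\theta(s,2)=2^\alpha-(1+3^\alpha)/2>0$ for all $s\in(0,1]$.
\medskip

2. Let $V(s)=G_s^\alpha/\EE G_s^\alpha$, where the $G_s$ are independent gamma
variables with shape $1-\alpha$. This is a scaled Dirichlet model \cite{BN}; for
general exchangeable sequences, compare \cite[Proposition 1.16]{newman}. Under
the measure $V(s)\,\rd\PP$, the variable $G_s$ is standard exponential.
Splitting \eqref{eq:f} according to the larger term gives
$$f_{s,t}(x,y)=x^\alpha(1+y/x)^{\alpha-1}+y^\alpha(1+x/y)^{\alpha-1}=(x+y)^\alpha .$$
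This yields the stated properties. At $n$ sites, $f(1,\dots,1)=O(\log n)$, which
violates \eqref{eq:low} for large $n$.
\medskip

3. Let $V(s)=\zeta_s^{-\alpha}/\Gamma(1-\alpha)$ with standard exponential
$\zeta_s$. We take them independent, except for one group of $n+1$ variables
with the Farlie--Gumbel--Morgenstern survival function
$e^{-\sum_iu_i}\big(1+\prod_i(1-e^{-u_i})\big)$. Any $n$ of the variables are
independent, so $f(x)=(\sum_sx_s)^\alpha$ at any $n$ sites. At the $n+1$ special
sites, \eqref{eq:zeta} gives $f(1,\dots,1)<(n+1)^\alpha$, contrary to
\eqref{eq:low}.
\medskip

4. Take $h$ and $M$ from Section \ref{sec:lower} with $k=m$, and let
$$\Pi[\phi]=\frac{\phi(1)+h\phi'(1)+\int\phi\,\rd M}{1+M(\RR)} .$$
For $\phi$ as in Lemma \ref{lem:bernstein}, the numerator of $\Pi[\phi^2]$ is at
least $(\phi(1)+h\phi'(1))^2\ge0$. Hence $\bar F_0(r)=\Pi[e^{-ru}]$ is a
survival function with the bounded density $\Pi[ue^{-ru}]$, and every matrix
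$(\bar F_0(r_i+r_j))_{i,j=1}^m$ with $r_i\ge0$ is positive semi-definite. Let
the $\zeta_s$ be independent with survival function $\bar F_0$, and put
$V(s)=\zeta_s^{-\alpha}/\EE\zeta_s^{-\alpha}$. Entrywise products of positive
semi-definite matrices are positive semi-definite, so \eqref{eq:zeta} implies
$\cN(m)$.

By \eqref{eq:zeta}, $f_{s,t}(x,1)$ is a positive multiple of
$(\Pi\otimes\Pi)[(ux+v)^\alpha]$. Its holomorphic extension to
$\mathbb{C}\setminus(-\infty,0]$ equals
$c\,x(x+1)^{\alpha-2}+O(|x+1|^{\alpha-1})$ as $x\to-1$, with $c\ne0$, and so is
unbounded near $-1$. Under \eqref{eq:lW}, this extension would be
$\EE(xW(s)^p+W(t)^p)^\alpha$, whose modulus is at most $|x|^\alpha+1$. Thus
$X\notin\MS_p$.
\end{proof}

\end{document}
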